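# Approximate fixed-rank closures of implicit covering problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Given the $m$ rows of a set-covering problem in $n$ variables, Bienstock and Zuckerberg compute in polynomial time a lower bound on the optimum that is at least $1-\epsilon$ times the value of the rank-$q$ Chvátal-Gomory closure, for fixed $q$ and $\epsilon$. We ask what is possible when the rows are available only through a separation oracle.

The linear relaxation guarantees a fraction $1/(q+1)$ of the closure value. We prove that any larger constant fraction requires more than quasi-polynomially many oracle calls. More precisely, it requires $2^{\Omega(\sqrt{\log m})}$ calls whenever $\log\log m\le\frac23\sqrt{\log n}$. Conversely, if only calls are counted, then $n^{O(1)}2^{O(\sqrt{\log m})}$ of them give any fixed fraction below $2/(q+2)$, and $n^{O(1)}2^{O(\sqrt{\log m\log n})}$ give any fixed fraction below 1.

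Running time behaves differently. It can be made polynomial in $n$ and $m$, but beating $1/(q+1)$ takes a fixed power of $m$ unless NP has randomized quasi-polynomial algorithms.

## 1 Introduction

Let $\mathcal C$ be a nonempty family of nonempty subsets of $[n]=\{1,\dots,n\}$, called *rows*, and let $c\in Q^n_+$. Writing $x(C)=\sum_{j\in C}x_j$, the set-covering problem is

$$z_{\mathcal C}(c)\doteq\min\{c^Tx\;:\;x(C)\ge1\ \ \forall C\in\mathcal C,\ \ x\in\{0,1\}^n\}.\tag{1}$$

Let $\mathrm K^q_{\mathcal C}$ be the $q^{th}$ Chvátal-Gomory closure of its linear relaxation, and let $\tau^{(q)}_{\mathcal C}(c)$ be the minimum of $c^Tx$ over $\mathrm K^q_{\mathcal C}$. For a fixed rank $q$, we call a number $\zeta$ a *$\rho$-bound* if

$$\rho\,\tau^{(q)}_{\mathcal C}(c)\ \le\ \zeta\ \le\ z_{\mathcal C}(c).$$

Bienstock and Zuckerberg [BZ06] proved that, for fixed $q$ and $\rho<1$, a $\rho$-bound can be computed in polynomial time from a list of the rows.

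Many covering problems come without such a list, since their rows are the cuts, cycles or paths of a graph. This does not hinder solving the linear relaxation, because the ellipsoid method only needs an *oracle* that takes $w\in Q^n_+$ and returns a row of minimum weight $w(C)$ [GLS88]. The value of the relaxation is a $\frac1{q+1}$-bound (see Lemma 1.5). Is the oracle also enough for the theorem of [BZ06]? We show that it does not even give a better constant.

**Theorem 1.1** *For each integer $q\ge1$ and each $\rho>\frac1{q+1}$ there is a $\delta>0$ such that, for all large $n$, a randomized algorithm that computes a $\rho$-bound for every problem (1) in $n$ variables must make at least*

$$2^{\,\delta\,2^{\sqrt{\log n}/3}}$$

*oracle calls in the worst case.* ■

This quantity exceeds every quasi-polynomial in $n$. The theorem uses no complexity assumption, and it allows unlimited computation between calls.

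Earlier work handles large families of rows by using a succinct description of them. Section 5 of [BZ06] treats covers with a particular symmetry. Mastrolilli [M20] and Fiorini, Huynh and Weltge [FHW21] simplified the construction of [BZ06], and in [FHW21] the number of rows is replaced by the size of any monotone formula for the feasible set. For packing polytopes, Eisenbrand, Fiorini, Rohwedder and Wei [EFRW26] recently showed that quasi-polynomially many additional constraints approximate any fixed-rank closure, however many rows there are. Covering problems given by an oracle have been studied as *implicit hitting set* problems [CKMV11], with the aim of finding good solutions. We know of no earlier result on approximating their closures from the oracle alone.

Theorem 1.1 follows by taking $m=2^n$ in the next result, which accounts for the number of rows.

**Theorem 1.2** *For each integer $q\ge1$ and each $\rho>\frac1{q+1}$ there is a $\delta>0$ such that, for all large $n$ and $m$, a randomized algorithm that computes a $\rho$-bound for every problem (1) with $n$ variables and at most $m$ rows must make at least $2^{\delta\Lambda}$ oracle calls, where*

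$$\Lambda=\min\left\{\sqrt{\log m},\ 2^{\sqrt{\log n}/3}\right\}.$$

■

One might expect the true number of calls to be a power of $m$. In fact the square root appears in the upper bound as well.

**Theorem 1.3** *Fix an integer $q\ge1$ and $0<\rho<1$. With unlimited computation between calls, a randomized algorithm can compute a $\rho$-bound for every problem (1) with $n$ variables and at most $m$ rows using*

*(a) $n^{O(1)}\,2^{O(\sqrt{\log m\,\log n})}$ oracle calls, and*

*(b) $n^{O(1)}\,2^{O(\sqrt{\log m})}$ oracle calls, if $\rho<\frac2{q+2}$.*

*The algorithm only asks for a violated row at 0/1 points.* ■

The two theorems have the following consequences.

(i) Let $\frac1{q+1}<\rho<\frac2{q+2}$. If $\log\log m\le\frac23\sqrt{\log n}$, the number of calls needed is $2^{\Theta(\sqrt{\log m})}$, up to a factor polynomial in $n$. Polynomially many calls suffice if and only if $m=n^{O(\log n)}$.

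(ii) For $\frac2{q+2}\le\rho<1$ and the same range of $m$, the exponents in the two theorems differ by a factor $O(\sqrt{\log n})$, again up to a polynomial in $n$. We do not close this gap.

Running time is treated in Section 6.

### 1.1 Outline

The lower bound uses one family $\mathcal D$ that can be changed in two opposite ways, neither of which the algorithm is likely to notice.

The first change picks a random set $T$ of cost about 1 and deletes the rows that miss it. The integer optimum is then at most about 1. The change goes unnoticed provided that each single row meets $T$ with overwhelming probability.

The second change picks random sets $S$ and adds as rows all sets obtained from them by removing $q$ elements. For $q=1$ this plants copies of the full-circulant example of [BZ06]. After $q$ rounds of cuts we have $x(S)\ge q+1$, and the closure value rises to about $q+1$. This change goes unnoticed provided that every fractional solution of $\mathcal D$ carries cost about 1 on small entries, since then its weight on $S$ is concentrated.

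Indistinguishability arguments of this kind are standard (see e.g. [SF11]). The difficulty is that our two requirements conflict. The first asks for cheap integer points that satisfy almost every row. The second forbids any feasible point that resembles a cheap integer point. We meet both by letting $T$ encode a random word through its multilinear extension, and letting each row follow a random evaluation point down to the letters of the word. This device is adapted from the sum-check protocol [LFKN92].

For the upper bound we keep all cheap sets that meet the rows seen so far, as in the halving algorithm of learning theory [L88], and we query a union of several random ones. A row that misses the union is likely to eliminate many of the sets. The reasoning is related to Clarkson's sampling method [C95].

### 1.2 Chvátal-Gomory cuts

We drop the subscript $\mathcal C$ when it is clear. The polytope $\mathrm K^0$ consists of the points of $[0,1]^n$ that satisfy the rows. For $i\ge1$, $\mathrm K^i$ is defined by the inequalities

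$$\alpha^Tx\ \ge\ \left\lceil\min\{\alpha^Tu:u\in\mathrm K^{i-1}\}\right\rceil,\qquad\alpha\in Z^n.$$

Each $\mathrm K^i$ is *monotone*: it is closed under raising coordinates within $[0,1]^n$. Indeed, if $\mathrm K^{i-1}$ is monotone, then the cut for $\alpha$ follows from the cut for its positive part and the bounds $x_j\le1$.

An inequality is *valid* if all feasible points of (1) satisfy it. If $\alpha^Tx\ge\beta$ is valid and $U\subseteq[n]$, then raising the coordinates in $U$ to 1 shows that

$$\sum_{j\notin U}\alpha_jx_j\ \ge\ \beta-\alpha(U)\tag{2}$$

is valid too.

**Definition 1.4** *A valid inequality $\alpha^Tx\ge\beta$ is **$k$-small** if $\alpha\in Z^n_+$ and $\beta$ is an integer with $\beta\le k$.*

We need a version of Lemma 2.1 of [BZ06]. The proof uses their truncated scaling, with the factor $(1+1/k)^q$ replaced by $1+q/k$.

**Lemma 1.5** *Let $k\ge1$ be an integer. If $x\in R^n_+$ satisfies all $k$-small inequalities, then $\tau^{(q)}(c)\le(1+q/k)\,c^Tx$.*

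*Proof.* Let $\lambda_i=1+i/k$ and $u^i_j=\min\{1,\lambda_ix_j\}$. We show by induction that $u^i\in\mathrm K^i$. The rows are $k$-small, so $u^0\in\mathrm K^0$.

Let $\alpha^Tx\ge\beta$ be one of the cuts defining $\mathrm K^i$, and put

$$U=\{j:u^i_j=1\text{ or }\alpha_j\le0\},\qquad\beta'=\beta-\alpha(U),\qquad a=\sum_{j\notin U}\alpha_jx_j.$$

Since $\alpha^Tu^i\ge\alpha(U)+\lambda_ia$, it is enough to prove $\lambda_ia\ge\beta'$. By (2) we have $a\ge\min\{\beta',k\}$, which settles the case $\beta'\le k$.

Otherwise $a\ge k$. Raising $u^{i-1}$ to 1 on $U$ gives a point of $\mathrm K^{i-1}$, so $\lambda_{i-1}a>\beta'-1$. Hence $\lambda_ia=\lambda_{i-1}a+a/k>\beta'$. ■

The support of a $k$-small inequality with $\beta\ge1$ contains a row, since otherwise its complement would be a feasible set violating the inequality. So every point of $\mathrm K^0$ satisfies the 1-small inequalities, and Lemma 1.5 gives $\tau^{(q)}(c)\le(q+1)\tau^{(0)}(c)$.

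### 1.3 Terminology and simple facts

- Logarithms are in base 2, and sets are identified with their incidence vectors. A set *misses* another if the two are disjoint.
- Among rows of minimum weight, the oracle returns the one that minimizes $\sum_{j\in C}2^j$. If $w$ is the incidence vector of $X$ and some row misses $X$, then the answer is such a row.
- An algorithm is given $n$, $c$ and an upper bound $m\ge2$ on the number of rows. On every instance it must output a $\rho$-bound with probability at least $2/3$. Calls and time are measured in the worst case.

**Remark 1.6** *For every query $w$ there is a strictly positive vector $w'$, independent of the family, such that the answer is the unique row of minimum $w'$-weight. One can take $w'_j=w_j+\xi2^j$ for small $\xi>0$.*

**Remark 1.7** *Suppose that $|S|>q$ and that $S\setminus Y$ is a row for every $Y\subseteq S$ with $|Y|=q$. Then $x(S)\ge q+1$ on $\mathrm K^q$.*

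*Proof.* We show that $x(S')\ge i+1$ on $\mathrm K^i$ whenever $S'\subseteq S$ and $|S\setminus S'|=q-i$. For $i=0$ these are rows. For $i\ge1$, adding the inequalities $x(S'\setminus\{j\})\ge i$ over $j\in S'$ gives $x(S')\ge i|S'|/(|S'|-1)>i$ on $\mathrm K^{i-1}$. Now round up. □

## 2 Main result

Here we derive Theorem 1.2 from two lemmas, which are proved in Sections 3 and 4. Both concern the following property.

**Definition 2.1** *A family $\mathcal D$ with costs $c$ is **$(B,\gamma)$-diffuse** if every $w\in R^n_+$ with $w(D)\ge1$ for all $D\in\mathcal D$ satisfies*

$$\sum_jc_j\min\{w_j,1/B\}\ \ge\ 1-\gamma.$$

The first lemma says that an algorithm making few calls must report a large value on a diffuse family.

**Lemma 2.2** *Let $q\ge1$, $0<\gamma\le1/8$ and $B\ge q/\gamma$, and let $t$ be a positive integer. Let $(\mathcal D,c)$ be $(B,\gamma)$-diffuse, with $n$ variables and $\frac1{\gamma t}\le c_j\le\frac12$ for all $j$. Let $m\ge|\mathcal D|+tn^q$. Suppose an algorithm computes a $\rho$-bound for all problems with costs $c$ and at most $m$ rows, using at most $Q$ calls, where*

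$$(Q+1)\,t\,e^{-\gamma^2B/2}\ \le\ 1/20.\tag{3}$$

*Then its output on $(\mathcal D,c)$ is at least $\rho(q+1)/(1+5\gamma)$ with probability at least $3/5$.*

The second lemma supplies a diffuse family in which a cheap random set meets any given row almost surely.

**Lemma 2.3** *Let $1/\gamma\ge8$ be an integer, let $B$ be a sufficiently large integer, and put $N=2^{6\log^2B}$. There are a family $\mathcal D$ on at most $N$ variables, costs $\frac1N\le c_j\le\frac12$, and a random set $T$ of variables such that:*

*(i) $c(T)\le1+\gamma$ always,*

*(ii) $\Pr[T\cap D=\emptyset]\le2^{-B/4}$ for every $D\in\mathcal D$,*

*(iii) $|\mathcal D|\le2^{32B^2/\gamma^2}$, and*

*(iv) $(\mathcal D,c)$ is $(B,\gamma)$-diffuse.*

*Moreover, some row of $\mathcal D$ always meets $T$.*

*Proof of Theorem 1.2.* Choose an integer $1/\gamma\ge8$ with

$$(1+\gamma)(1+5\gamma)<\rho(q+1),\tag{4}$$

and let $B=\lfloor\gamma\Lambda/6\rfloor$. This is large when $n$ and $m$ are. Take $\mathcal D$, $c$, $T$ and $N$ from Lemma 2.3, and let $t=\lceil N/\gamma\rceil$.

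Since $\log B\le\sqrt{\log n}/3$, we have $N\le n$. An algorithm for $n$ variables also handles fewer, by padding with variables that occur in no row. Also $tN^q=2^{O(\log^2B)}$, so for large $B$,

$$|\mathcal D|+tN^q\ \le\ 2^{33B^2/\gamma^2}\ \le\ m.$$

Suppose the algorithm makes $Q\le2^{\gamma^2B/2}$ calls, and let $\zeta$ be its output on $(\mathcal D,c)$. For large $B$ condition (3) holds. By Lemma 2.2 and (4),

$$\Pr[\zeta>1+\gamma]\ \ge\ 3/5.\tag{5}$$

Now let $\mathcal D_T$ consist of the rows of $\mathcal D$ that meet $T$. By (i), $z_{\mathcal D_T}(c)\le1+\gamma$. So on $\mathcal D_T$ the output is at most $1+\gamma$ with probability at least $2/3$.

Run the algorithm on $\mathcal D$ and on $\mathcal D_T$ with the same coins. The rows returned in the first run are independent of $T$. If they all meet $T$, they are also the answers for $\mathcal D_T$, and the two runs coincide. By (ii), this fails with probability at most $Q2^{-B/4}\le1/20$. Hence

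$$\Pr[\zeta\le1+\gamma]\ \ge\ 2/3-1/20\ >\ 3/5,$$

contradicting (5). Thus $Q>2^{\gamma^2B/2}$, and we may take $\delta=\gamma^3/24$. ■

## 3 The diffuse property

In this section we plant rows in a diffuse family and prove Lemma 2.2. We keep its notation and hypotheses. Put $t_j=\lceil(1+4\gamma)c_jt\rceil$. The bounds on $c_j$ give

$$(1+4\gamma)c_jt\ \le\ t_j\ \le\ (1+5\gamma)c_jt\ \le\ t.\tag{6}$$

Form random sets $S_1,\dots,S_t$ by placing each variable $j$, independently of the others, in a uniformly random choice of exactly $t_j$ of them. Thus a given $S_i$ contains the variables independently, with probabilities $t_j/t$.

**Lemma 3.1** *Fix $w\in R^n_+$ with $w(D)\ge1$ for all $D\in\mathcal D$. With probability at least $1-te^{-\gamma^2B/2}$ we have $w(S_i\setminus Y)>1$ for all $i$ and all $Y$ with $|Y|\le q$.*

*Proof.* Let $\bar w_j=\min\{w_j,1/B\}$. Then $\bar w(S_i)$ is a sum of independent variables with values in $[0,1/B]$. By (6) and diffuseness, its mean $\mu$ is at least $(1+4\gamma)(1-\gamma)\ge1$. The Chernoff bound gives

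$$\Pr[\bar w(S_i)\le(1-\gamma)\mu]\ \le\ e^{-\gamma^2\mu B/2}\ \le\ e^{-\gamma^2B/2}.$$

For $\gamma\le1/8$ we have $(1-\gamma)^2(1+4\gamma)\ge1+\gamma$. So outside this event

$$w(S_i\setminus Y)\ \ge\ \bar w(S_i)-q/B\ >\ 1+\gamma-q/B\ \ge\ 1.$$

A union bound over $i$ finishes the proof. ■

*Proof of Lemma 2.2.* If every $S_i$ has more than $q$ elements, let $\mathcal D^+$ consist of $\mathcal D$ and all sets $S_i\setminus Y$ with $Y\subseteq S_i$ and $|Y|=q$. Otherwise let $\mathcal D^+=\mathcal D$. In both cases $|\mathcal D^+|\le m$. In the first case, Remark 1.7 and (6) show that every $x\in\mathrm K^q_{\mathcal D^+}$ satisfies

$$(q+1)t\ \le\ \sum_ix(S_i)\ =\ \sum_jt_jx_j\ \le\ (1+5\gamma)\,t\,c^Tx.\tag{7}$$

Fix the coins of the algorithm and run it on $\mathcal D$. Its queries are independent of the sets $S_i$. Replace each query by the positive vector of Remark 1.6, scaled so that the lightest row of $\mathcal D$ has weight 1. Apply Lemma 3.1 to these vectors and to the all-ones vector. By (3), with probability at least $19/20$ the conclusion holds for all of them.

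In that event, the all-ones vector shows that every $S_i$ has more than $q$ elements, so (7) holds. The other vectors show that no added row is ever the lightest, so the runs on $\mathcal D$ and $\mathcal D^+$ coincide.

The run on $\mathcal D^+$ outputs a $\rho$-bound with probability at least $2/3$. By (7), the output on $\mathcal D$ is therefore at least $\rho(q+1)/(1+5\gamma)$ with probability at least $2/3-1/20>3/5$. ■

## 4 Proof of Lemma 2.3

We first describe the variables and the set $T$, then the rows, and finally we verify diffuseness.

Let $s$ be the least power of two with $s\ge B^5$, and let $F$ be the field with $s$ elements. Let $L=2^d$ be the largest power of two with $L\le B/\log s$. Put

$$\theta=\gamma/L,\qquad\kappa=2B/\gamma,\qquad M=4\kappa/\gamma=8B/\gamma^2.$$

For large $B$ we have

$$1\le d\le\kappa,\qquad d+1\le\log B,\qquad4\kappa/\theta=ML\le\sqrt s,\qquad B/2\le L\log s\le B.\tag{8}$$

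Take the complete binary tree with $L$ leaves. The leaves have height 0, the root $o$ has height $d$, and the children of an internal node $v$ are $v0$ and $v1$. For $r\in F^d$ we write $r_{<h}=(r_1,\dots,r_{h-1})$.

A *word* $\sigma$ assigns an element $\sigma_v\in F$ to each leaf $v$. It determines a function $f_v:F^h\to F$ at each node $v$ of height $h$. At a leaf $f_v=\sigma_v$, and at an internal node

$$f_v(r_1,\dots,r_h)=f_{v0}(r_{<h})+r_h\,f_{v1}(r_{<h}).$$

The variables are divided into *blocks* of two kinds.

- For each $r\in F^d$ there is a *top block*. Its variables are $(r,a)$ for $a\in F$, each of cost $s^{-d}$.
- For each internal node $v$, of height $h$, and each $r'\in F^{h-1}$ there is an *inner block*. Its variables are $(v,r',a,b)$ for $a,b\in F$, each of cost $\theta s^{-(h-1)}$.

The number of variables is

$$s^{d+1}+\sum_{h=1}^d2^{d-h}s^{h+1}\ \le\ 3s^{d+1}\ \le\ N,$$

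where we used $\log s\le5\log B+1$ and (8). Since $\theta\ge1/s$, all costs lie between $s^{-d}\ge1/N$ and $1/2$.

Choose $\sigma$ uniformly at random. The set $T$ contains one variable from each block: $(r,f_o(r))$ from top block $r$, and $(v,r',f_{v0}(r'),f_{v1}(r'))$ from inner block $(v,r')$. Its cost is $1+\theta(L-1)\le1+\gamma$, which proves (i).

**Definition 4.1** *A **scheme** consists of a point $r\in F^d$, a set $R_o\subseteq F$, and a set $H_v\subseteq F^2$ for each internal node $v$. Its **size** is $|R_o|+\sum_v|H_v|$. We let $R_{v0}$ and $R_{v1}$ be the projections of $H_v$ on its first and second coordinates. The **row** of the scheme consists of*

- *the variables $(r,a)$ with $a\notin R_o$, and*
- *for each internal node $v$, of height $h$, the variables $(v,r_{<h},a,b)$ with $a+r_hb\in R_v$ and $(a,b)\notin H_v$.*

Let $\mathcal D$ be the family of rows of all schemes of size at most $ML$. A scheme of size 0 gives a whole top block, which always meets $T$.

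**Lemma 4.2** *The family $\mathcal D$ satisfies (ii) and (iii).*

*Proof.* Suppose $T$ misses the row of a scheme of size at most $ML$. We claim that $f_v(r_1,\dots,r_h)\in R_v$ at every node $v$, where $h$ is the height of $v$. The top block shows this for the root.

Suppose it holds at an internal node $v$, and let $(a,b)=(f_{v0}(r_{<h}),f_{v1}(r_{<h}))$. Then $a+r_hb\in R_v$. The variable $(v,r_{<h},a,b)$ belongs to $T$, so it is not in the row, and therefore $(a,b)\in H_v$. This gives the claim at both children.

In particular $\sigma_v\in R_v$ at each leaf. The sets $R_v$ at the leaves have total size at most $2ML$. By the arithmetic-geometric mean inequality and (8),

$$\Pr[T\text{ misses the row}]\ \le\ \prod_{v\text{ leaf}}\frac{|R_v|}s\ \le\ \left(\frac{2M}s\right)^L\ \le\ s^{-L/2}\ \le\ 2^{-B/4}.$$

This proves (ii), and shows that the rows are nonempty.

A scheme of size at most $ML$ is given by $r$ and by at most $ML$ items out of $s+(L-1)s^2<s^3$. Hence

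$$|\mathcal D|\ \le\ s^ds^{3ML}\ \le\ s^{4ML}\ \le\ 2^{4MB}\ =\ 2^{32B^2/\gamma^2}.\qquad■$$

The next lemma is the main step. It produces a random row that avoids a prescribed set and uses no variable with probability greater than its cost.

**Lemma 4.3** *Let $X$ be a set of variables with $c(X)\le B$. There is a random set $D$ of variables such that*

*(a) $\Pr[j\in D]\le c_j$ for every variable $j$, and*

*(b) with probability at least $1-\gamma$, we have $D\in\mathcal D$ and $D\cap X=\emptyset$.*

*Proof.* Call a top block *crowded* if it has more than $\kappa$ variables in $X$, and an inner block *crowded* if it has more than $\kappa/\theta$. Let $X'$ be the part of $X$ outside the crowded blocks.

Choose $r\in F^d$ uniformly. We build a scheme as a function of $r$, from the root down, and let $D$ be its row. Start with

$$R_o=\{a:(r,a)\in X'\}.$$

Suppose $R_v$ has been defined, as a function of all of $r$, at an internal node $v$ of height $h$. Given $r_{<h}$, call a pair $(a,b)$ *popular* if

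$$\Pr[\,a+r_hb\in R_v\mid r_{<h}\,]\ >\ \theta.$$

Let $G_v$ consist of the popular pairs and the pairs with $(v,r_{<h},a,b)\in X'$. This set depends on $r_{<h}$ only. Put

$$H_v=\{(a,b)\in G_v\;:\;a+r_hb\in R_v\}.$$

This defines $R_{v0}$ and $R_{v1}$, and the construction continues at the children.

A variable $(v,r_{<h},a,b)$ with $(a,b)\in G_v$ never lies in $D$. Together with the choice of $R_o$, this gives $D\cap X'=\emptyset$.

It also gives (a). An inner variable $(v,r',a,b)$ lies in $D$ only if $r_{<h}=r'$, the pair $(a,b)$ is not popular, and $a+r_hb\in R_v$. This has probability at most $s^{-(h-1)}\theta$. A top variable lies in $D$ only if its block is the one indexed by $r$, which has probability $s^{-d}$.

For (b) we must show that the sets hardly grow on the way down. We claim that at each node $v$ of height $h$,

$$\mathrm E\big[\,|R_v|\ \big|\ r_1,\dots,r_h\big]\ \le\ \kappa+d-h.\tag{9}$$

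At the root, $|R_o|\le\kappa$. Assume (9) at an internal node $v$, and fix $r_{<h}$. Let $G$ be any set of at most $\sqrt s$ pairs that is determined by $r_{<h}$.

Say that two distinct pairs *collide* if they give the same value of $a+r_hb$. This happens for at most one $r_h\in F$, so the expected number of collisions in $G$ is at most $|G|^2/(2s)\le1$. If $i\ge1$ pairs give the same value, they cause $\binom i2\ge i-1$ collisions. So the number of pairs of $G$ with value in $R_v$ is at most $|R_v|$ plus the number of collisions. Averaging (9) over $r_h$, we obtain

$$\mathrm E\big[\,|\{(a,b)\in G:a+r_hb\in R_v\}|\ \big|\ r_{<h}\big]\ \le\ \kappa+d-h+1\ \le\ 2\kappa.\tag{10}$$

If there were $3\kappa/\theta$ popular pairs, we could take them as $G$, by (8). The left side of (10) would then exceed $3\kappa$. So there are fewer, and

$$|G_v|\ \le\ 3\kappa/\theta+\kappa/\theta\ \le\ \sqrt s.$$

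We may therefore apply (10) to $G_v$, which yields

$$\mathrm E\big[\,|H_v|\ \big|\ r_{<h}\big]\ \le\ \kappa+d-(h-1)\ \le\ 2\kappa.$$

Since $R_{v0}$ and $R_{v1}$ are projections of $H_v$, (9) holds at both children.

The expected size of the scheme is thus at most $2\kappa L$. By Markov's inequality, the size exceeds $ML$ with probability at most $2\kappa/M=\gamma/2$.

It remains to deal with the crowded blocks. The set $D$ lies within top block $r$ and the inner blocks $(v,r_{<h})$. Count the variables of $X$ in these blocks, with weight 1 in the top block and weight $\theta$ in the inner ones. The expected count is exactly $c(X)\le B$. If one of these blocks is crowded, the count exceeds $\kappa$, and this has probability at most $B/\kappa=\gamma/2$. If none is crowded, then $D\cap X=D\cap X'=\emptyset$. This proves (b). ■

*Proof of Lemma 2.3.* Only (iv) is left. Let $w\ge0$ satisfy all rows of $\mathcal D$, and put $X=\{j:w_j>1/B\}$. If $c(X)>B$, then $\sum_jc_j\min\{w_j,1/B\}\ge c(X)/B>1$. Otherwise take $D$ from Lemma 4.3. In the event described in (b) we have $w(D\setminus X)=w(D)\ge1$. So by (a),

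$$1-\gamma\ \le\ \mathrm E\,w(D\setminus X)\ \le\ \sum_{j\notin X}c_jw_j\ \le\ \sum_jc_j\min\{w_j,1/B\}.\qquad■$$

## 5 Proof of Theorem 1.3

Choose an integer $k\ge1$ and $0<\gamma<1$ such that

$$\rho\ \le\ (1-\gamma)\frac k{k+q}.\tag{11}$$

In case (a) put $p=\gamma(n+1)^{-k}$. In case (b) we can take $k=2$, and we put $p=\gamma/6$.

Let $\mu$ be a distribution on sets $T\subseteq[n]$, with marginals $y_j=\mu(j\in T)$. The *views* of $\mu$ are $\mu$ itself and the conditional distributions $\mu(\,\cdot\mid j\in T)$ with $y_j\ge p/n$. There are at most $n+1$ of them.

**Lemma 5.1** *If $c^Ty<\rho\,\tau^{(q)}(c)$, then there are a view $\nu$ and a row $C$ with $\nu(T\cap C=\emptyset)\ge p$.*

*Proof.* By (11) and Lemma 1.5, the vector $y/(1-\gamma)$ violates some $k$-small inequality $\alpha^Tx\ge\beta$. Thus $\beta\ge1$ and $\mathrm E\,\alpha(T)<(1-\gamma)\beta$. By Markov's inequality, $\mu(\alpha(T)<\beta)>\gamma$.

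Let $J$ be the support of $\alpha$, and call $U\subseteq J$ *deficient* if $\alpha(U)<\beta$. Such a set has fewer than $k$ elements. Moreover $U\cup([n]\setminus J)$ violates the inequality, so some row $C_U$ is contained in $J\setminus U$. This row misses $T$ whenever $T\cap J=U$, and

$$\sum_{U\text{ deficient}}\mu(T\cap J=U)\ >\ \gamma.$$

The sum has at most $(n+1)^k$ terms, which proves case (a) with $\nu=\mu$.

In case (b) the deficient sets have at most one element. If $U=\emptyset$ contributes at least $\gamma/2$, take $\nu=\mu$ again. Otherwise the singletons contribute more than $\gamma/2=3p$. Since $y(J)\le\alpha^Ty<2$, we have $\sum_{j\in J}(y_j+1/n)<3$. So some deficient set $\{j\}$ satisfies

$$\mu(T\cap J=\{j\})\ \ge\ p\,(y_j+1/n).$$

Then $y_j\ge p/n$, and given $j\in T$ the row $C_{\{j\}}$ misses $T$ with probability at least $p$. ■

We may be unable to find this particular row, but we can find a substitute. Put

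$$g=\left\lceil\sqrt{\frac{\log2m}{\log(1/p)}}\ \right\rceil,\qquad\eta=\frac{p^2}n\,(2m)^{-1/g}.$$

A *trial* for a view $\nu$ queries the union of $g$ independent samples from $\nu$.

**Lemma 5.2** *Suppose that $\nu(T\cap C=\emptyset)\ge p$ for some row $C$. With probability at least $p^g/2$, a trial for $\nu$ returns a row $C'$ with $\mu(T\cap C'=\emptyset)\ge\eta$.*

*Proof.* The union misses $C$ with probability at least $p^g$. Call a row *weak* if a sample from $\nu$ misses it with probability less than $p(2m)^{-1/g}$. The union misses some weak row with probability at most $m\cdot p^g/(2m)$.

So with probability at least $p^g/2$ the union misses some row but no weak row, and the row returned is not weak. Finally, every event has $\mu$-probability at least $p/n$ times its $\nu$-probability. ■

*Proof of Theorem 1.3.* We describe a *test* which, given a number $\zeta$, declares either $z(c)>\zeta$ or $\rho\tau^{(q)}(c)\le\zeta$. Put $\ell=\lceil\ln(3n\lceil n/\eta\rceil)\rceil$.

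Let $\mathcal T$ be the family of sets of cost at most $\zeta$ that meet all rows seen so far. If $\mathcal T$ is empty, declare $z(c)>\zeta$, which is correct. Otherwise perform a *round*: let $\mu$ be uniform on $\mathcal T$, and run $\lceil2\ell p^{-g}\rceil$ trials for each view. If some returned row misses at least a fraction $\eta$ of $\mathcal T$, update $\mathcal T$ and repeat. If none does, declare $\rho\tau^{(q)}(c)\le\zeta$.

Since $|\mathcal T|\le2^n$, a test has at most $\lceil n/\eta\rceil$ rounds. In each round $c^Ty\le\zeta$. So by Lemmas 5.1 and 5.2, a round ends in a false declaration with probability at most $e^{-\ell}$.

Now let $\zeta_1<\dots<\zeta_R$ be the values of $c(T)$ for $T\subseteq[n]$. We maintain indices $i\le i'$ with $z(c)\ge\zeta_i$ and $\rho\tau^{(q)}(c)\le\zeta_{i'}$, starting from $i=1$ and $i'=R$. Testing $\zeta_h$ for $h=\lfloor(i+i')/2\rfloor$ lets us set either $i=h+1$ or $i'=h$. After at most $n$ tests $i=i'$, and we output $\zeta_i$. This is a $\rho$-bound unless some declaration was false, which has probability at most $n\lceil n/\eta\rceil e^{-\ell}\le1/3$.

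The number of calls is $O(n^3\ell\,p^{-g}/\eta)$. By the choice of $g$, this is at most

$$(n/p)^{O(1)}\ 2^{O\left(\sqrt{\log m\,\log(1/p)}\right)}.$$

Substituting the two values of $p$ gives (a) and (b). ■

## 6 Related results

The algorithm of Section 5 samples solutions of an integer program between calls. Once computation is counted, the dependence on $m$ changes.

**Theorem 6.1** *Fix an integer $q\ge1$ and $\frac1{q+1}<\rho<1$. Let $\langle c\rangle\ge n$ be the encoding length of $c$.*

*(a) A randomized algorithm computes a $\rho$-bound in time $(\langle c\rangle m)^{O(1)}$, asking only for violated rows at 0/1 points.*

*(b) There is a $\delta>0$ such that no randomized oracle algorithm computes a $\rho$-bound in time $\langle c\rangle^{O(1)}m^\delta$, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(N^{O(\log N)})$.*

Part (b) is proved in the Appendix. Part (a) is not immediate from [BZ06], because the oracle does not list the rows. We combine row generation with the relaxation of [FHW21].

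*Proof of (a).* Take $k$ and $\gamma$ as in (11), and put $\xi=\gamma/k$. Let $\mathcal C'$ be the family of rows seen so far.

Form a tree of depth $k$ in which each node $u$ above the bottom level has a child $(u,C,j)$ for every $C\in\mathcal C'$ and $j\in C$. Give each node a vector $(x^u_0,x^u)$ with $0\le x^u_j\le x^u_0$ for all $j$, and with $x_0=1$ at the root. For each $u$ above the bottom level and each $C\in\mathcal C'$, require

$$(x^u_0,x^u)=\sum_{j\in C}\big(x_0^{(u,C,j)},x^{(u,C,j)}\big),\qquad x_j^{(u,C,j)}=x_0^{(u,C,j)}\quad(j\in C).$$

Minimize the cost of the root vector. This linear program has polynomial size. Every feasible 0/1 point extends to a solution, so its value is at most $z(c)$. In an optimal solution, call $x^u/x^u_0$ the *point* of $u$ whenever $x^u_0>0$.

Say that a point $x$ is *settled* if for each row $C\in\mathcal C$ with $x(C)\le k$ there is a $C'\in\mathcal C'$ with $x(C'\setminus C)\le\xi$.

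Suppose first that all points are settled. We claim that a point $x$ at depth $k-\ell$ satisfies $\alpha^Tx\ge(1-\ell\xi)\beta$ for every $\ell$-small inequality. This is clear if $\beta\le0$, which covers $\ell=0$. It is also clear if $\alpha^Tx\ge\beta$.

Otherwise the support of $\alpha$ contains a row $C$, and $x(C)\le\alpha^Tx<k$. Take $C'$ as above. Then $x$ is a convex combination $\sum_{j\in C'}\lambda_jx^{(j)}$ of points one level down, with $x^{(j)}_j=1$. Since $\lambda_j\le x_j$, the indices outside $C$ have total weight at most $\xi$. For $j\in C$ we have $\alpha_j\ge1$, so (2) with $U=\{j\}$ is $(\ell-1)$-small. By induction,

$$\alpha^Tx^{(j)}\ \ge\ \alpha_j+(1-(\ell-1)\xi)(\beta-\alpha_j)\ \ge\ (1-(\ell-1)\xi)\beta.$$

Hence $\alpha^Tx\ge(1-\xi)(1-(\ell-1)\xi)\beta\ge(1-\ell\xi)\beta$, as claimed. At the root, $x/(1-\gamma)$ satisfies all $k$-small inequalities. By Lemma 1.5 and (11), the value of the program is a $\rho$-bound.

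Suppose instead that a point $x$ is not settled because of a row $C$. Let $\lambda=\lceil2\ln(2m)/\xi\rceil$. Form a set $X$ by leaving out each $j$ independently with probability $(1-x_j/2)^\lambda$, which lies between $e^{-\lambda x_j}$ and $e^{-\lambda x_j/2}$. Then $X$ misses $C$ with probability at least $e^{-\lambda k}$. Given this, it misses any particular row of $\mathcal C'$ with probability at most $e^{-\lambda\xi/2}\le1/(2m)$. So querying $X$ returns a new row with probability at least $e^{-\lambda k}/2=m^{-O(1)}$.

The algorithm solves the program and makes $\lceil2e^{\lambda k}\ln(3m+3)\rceil$ such queries for each point. If a new row appears, it starts again with the enlarged family $\mathcal C'$. Otherwise it outputs the value. There are at most $m+1$ iterations, and each stops with an unsettled point with probability at most $1/(3m+3)$. ■

Theorem 1.1 has no counterpart for set packing. In that case a fixed-rank closure is approximated by adding to the linear relaxation the valid inequalities $\alpha^Tx\le\beta$ with $\alpha\in Z^n_+$ and integer $\beta\le k$, for a constant $k$ [M20], [EFRW26]. Such an inequality is valid exactly when it holds for all feasible sets of at most $k+1$ elements. Polynomially many calls therefore identify all of them.

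Two gaps remain in our results. We do not know whether the factor $\sqrt{\log n}$ in Theorem 1.3(a) is needed when $\rho\ge2/(q+2)$. When $m$ is unrestricted, the lower bound of Theorem 1.1 is still far from the upper bound $2^{O(\sqrt{n\log n})}$ given by Theorem 1.3.

## Appendix – A diffuse family from label cover

Here we prove Theorem 6.1(b). The rows are those of the Lund-Yannakakis reduction [LY94]. What we need to show is that they are diffuse when the instance is far from satisfiable.

A *label cover* instance consists of a bipartite graph with edge set $E$ and no isolated vertices, a set $\Sigma$ of labels, and a possibly partial map $\pi_e:\Sigma\to\Sigma$ for each edge $e=(u,v)$. A labeling satisfies $e$ if $\pi_e$ maps the label of $u$ to that of $v$. The *value* is the largest fraction of edges satisfied by a labeling. Let $N$ be the size of the instance, which bounds the numbers of vertices, edges and labels. We use two published results.

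- [DS14] For every constant $a>0$, it is NP-hard to distinguish instances of value 1 from instances of value at most $(\log N)^{-a}$.
- [NN93] For $\xi>0$ one can construct, in time polynomial in $|\Sigma|$ and $1/\xi$, a list $\mathcal Y$ of subsets of $\Sigma$ with the following property. For all $I'\subseteq I\subseteq\Sigma$, a uniform $Y\in\mathcal Y$ has $Y\cap I=I'$ with probability within $\xi$ of $2^{-|I|}$.

Take $a=5$, and choose $\gamma\le1/8$ satisfying (4). Put $B=\lceil\log^2N\rceil$ and $\xi=\gamma2^{-2B-1}/10$, so that $|\mathcal Y|=2^{O(B)}$. If $|I|\le2B$, then each value of $Y\cap I$ has positive probability. Given that value, for any $b\notin I$ each of the events $b\in Y$ and $b\notin Y$ has probability at most

$$\frac12\cdot\frac{1+\gamma/10}{1-\gamma/10}\ \le\ \frac12\left(1+\frac\gamma4\right).\tag{12}$$

For each vertex $i$ and label $b$ create a variable $(i,b)$ of cost $\deg(i)/(2|E|)$. These costs lie between $1/(2N)$ and $1/2$. For each edge $e=(u,v)$ and each $Y\in\mathcal Y$ create the row

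$$D(e,Y)=\{(u,b):\pi_e(b)\in Y\}\ \cup\ \{(v,b):b\notin Y\}.$$

We may assume that every $\pi_e$ is defined somewhere, since otherwise the value is plainly below 1. The rows are then nonempty. Call this family $\mathcal D$. A labeling that satisfies all edges gives a set of cost 1 that meets every row.

**Lemma A.1** *If the value is at most $(\log N)^{-5}$ and $N$ is large, then $(\mathcal D,c)$ is $(B,\gamma)$-diffuse.*

*Proof.* Let $w\ge0$, put $\bar w_j=\min\{w_j,1/B\}$, and suppose $c^T\bar w<1-\gamma$. We find a row of weight less than 1.

Put $W_i=\sum_b\bar w_{(i,b)}$. The average of $W_u+W_v$ over the edges is $2c^T\bar w<2-2\gamma$. Call an edge *light* if $W_u+W_v\le2-\gamma$. By Markov's inequality, at least a fraction $\gamma/2$ of the edges are light.

For an edge $e=(u,v)$ and $b\in\Sigma$, write

$$\phi_b=\sum_{b':\,\pi_e(b')=b}\bar w_{(u,b')},\qquad\psi_b=\bar w_{(v,b)}.$$

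Label the vertices independently, so that each vertex $i$ with $W_i\le2$ receives label $b$ with probability at least $\bar w_{(i,b)}/2$. A light edge is then satisfied with probability at least $\frac14\sum_b\phi_b\psi_b$. So some light edge $e$ has

$$\sum_b\phi_b\psi_b\ \le\ \frac8{\gamma\log^5N}\ <\ \frac1{B^2}.\tag{13}$$

For this edge let $I_u=\{b:\phi_b\ge1/B\}$ and $I_v=\{b:\psi_b\ge1/B\}$. By (13) these sets are disjoint, and $\phi(I_v)$ and $\psi(I_u)$ are both less than $1/B$. Since $e$ is light, $|I_u|+|I_v|\le2B$.

Choose $Y\in\mathcal Y$ uniformly, subject to $I_v\subseteq Y$ and $I_u\cap Y=\emptyset$. Every variable $j\in D(e,Y)$ then has $\bar w_j<1/B$, so $w_j=\bar w_j$. Hence $w(D(e,Y))=\phi(Y)+\psi(\Sigma\setminus Y)$. By (12), the expectation of this weight is at most

$$\frac2B+\frac12\left(1+\frac\gamma4\right)(2-\gamma)\ \le\ \frac2B+1-\frac\gamma4\ <\ 1.\qquad■$$

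*Proof of Theorem 6.1(b).* Let $t=\lceil2N/\gamma\rceil$. There are $n\le N^2$ variables. So for some integer $A$ depending only on $q$ and $\gamma$, we have $|\mathcal D|+tn^q\le m\doteq2^{AB}$. Put $\delta=\gamma^2/(4A)$.

An algorithm with running time $\langle c\rangle^{O(1)}m^\delta$ makes $Q\le N^{O(1)}2^{\gamma^2B/4}$ calls. Since $B\ge\log^2N$, condition (3) holds for large $N$.

Run the algorithm on $(\mathcal D,c)$, answering its calls by searching through $\mathcal D$. This takes time $N^{O(\log N)}$. If the label cover instance has value 1, the output is at most 1 with probability at least $2/3$. If the value is at most $(\log N)^{-5}$, then by Lemma A.1, Lemma 2.2 and (4), the output exceeds 1 with probability at least $3/5$. A constant number of repetitions distinguishes the two cases with bounded error. ■
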